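# When the parameters of an inertial forward–backward algorithm cannot affect norm convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arfat, Kumam, Khan, Sa Ngiamsunthorn and Kaewkhao proposed an inertial forward–backward algorithm for a common solution of a split equilibrium problem, a fixed point problem and a monotone inclusion. We ask whether its parameters can decide if it converges in norm from every starting point. For strict pseudocontractions, summable inertial terms and parameters in compact subsets of their ranges, we prove that two tunings give the same answer whenever they assign the operators the same relative weights, up to a bounded cumulative discrepancy. If the data come from convex functions, no condition on the weights is needed, and the answer is that for one gradient flow. For the forward–backward step alone, applied to convex minimization with step at most the inverse Lipschitz constant, equivalence with the gradient flow holds for all inertial parameters $\Theta_k=(t_k-1)/t_{k+1}\in[0,1]$ with $t_k\ge1$ and $t_{k+1}^2-t_k^2\le\rho t_{k+1}$, where $\rho<1$. It fails at $\rho=1$: for a suitable Lipschitz convex function on $\ell^2$, all these methods converge in norm and the classical FISTA does not.

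**MSC:** 47H05; 47J25; 65K05; 90C25

**Keywords:** Forward–backward splitting; Inertia; Split equilibrium problem; Norm convergence; Asymptotic equivalence

## 1 Introduction

Splitting algorithms in Hilbert spaces usually converge weakly. Norm convergence can fail for the Krasnosel'skiĭ–Mann iteration [18], the proximal point algorithm [19], alternating projections [20] and averaged projections [10]. Positive results typically use special structure. Linear averaged iterations converge in norm [6], also with variable relaxation [7, 9]. So do quasi-periodic projections onto subspaces [25] and remotest projections onto symmetric convex sets [12].

A different line of work compares two processes without deciding whether either converges in norm. It goes back to Passty [24] and to the almost-orbits of Miyadera and Kobayasi [22]. For general monotone operators, these comparisons use vanishing steps. Square-summable forward–backward steps are treated in [17]. Güler [19] compared the proximal point algorithm for one convex function with its gradient flow.

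For inertial dynamics, norm convergence is known under extra hypotheses such as evenness [5]. Attouch, Boţ and Nguyen [3] derive related dynamics from the gradient flow by time scaling and averaging. Weak convergence of accelerated forward–backward iterates was proved below the critical inertia in [4, 16], and convergence at the critical inertia is the subject of [13, 21].

Arfat et al. [1] combine an inertial step, a split equilibrium step, a fixed point step and a forward–backward step. They give a weak convergence theorem, and then add shrinking projections to obtain strong convergence. Their first algorithm already has six parameters. This suggests a question: *for a given problem, could retuning those parameters replace the shrinking projections?*

We show that in three broad settings it cannot (Theorems 3.3–3.5). The results allow nonlinear data and nonvanishing steps, and they assume no symmetry, compactness or error bound. To our knowledge they are new beyond the special cases just mentioned. The idea of restarting one process on a late point of another is that of [22, 24], and our estimate for interpolated iterates is in the spirit of [23].

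Section 2 contains comparison lemmas for gradient flows, and Section 3 proves the three theorems. Section 4 gives counterexamples when key hypotheses are removed. Section 5 contains applications.

## 2 Preliminaries

All spaces are real Hilbert spaces. The nonempty closed convex solution set of the problem under discussion is denoted by $\Gamma$, and $d(x)=\operatorname{dist}(x,\Gamma)$. An algorithm or flow is **norm convergent** if, for all starting points, it converges in norm to a point of $\Gamma$. A Fejér monotone sequence or curve converges in this sense exactly when $d\to0$ along it.

We use the following standard facts [8]. For a maximal monotone $M$ and $r>0$, the Yosida approximation
$$M^r=\big(Id-(Id+rM)^{-1}\big)/r$$
is $r$-cocoercive, and $a=M^rx$ if and only if $a\in M(x-ra)$. Conversely, an everywhere defined $r$-cocoercive $G$ equals $M^r$ for the maximal monotone operator with graph $\{(x-rGx,Gx)\}$. We call $M$ the operator *attached* to $G$. It is a subdifferential if $G$ is the gradient of a convex function.

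Let $C$ be nonempty, closed and convex. A bifunction $F:C\times C\to\mathbb R$ is *standard* if it vanishes on the diagonal, satisfies $F(x,y)+F(y,x)\le0$, is upper hemicontinuous in $x$, and is convex and lower semicontinuous in $y$. Then
$$M_Fx=\{a: F(x,y)\ge\langle a,y-x\rangle\ \text{for all }y\in C\}\qquad(x\in C)$$
defines a maximal monotone operator. Its zero set is the equilibrium set $EP(F)$, and the equilibrium resolvent is $T_r^F=(Id+rM_F)^{-1}$ [2].

In the rest of this section, $\Phi\ge0$ is proper, convex and lower semicontinuous, and $\Gamma=\Phi^{-1}(0)\neq\emptyset$. The *flow of $\Phi$* consists of the trajectories $y'\in-\partial\Phi(y)$ with $y(0)\in\operatorname{dom}\Phi$.

**Lemma 2.1** ([14]). *Each initial point determines a unique trajectory on $[0,\infty)$. Both $y$ and $\Phi(y)$ are locally absolutely continuous and, almost everywhere,*
$$\tfrac{d}{ds}\tfrac12\|y-v\|^2\le\Phi(v)-\Phi(y)\quad\text{for all }v,\qquad \tfrac d{ds}\Phi(y)=-\|y'\|^2 .$$

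Consequently $y$ is Fejér monotone, $\Phi(y)$ decreases to $0$, and
$$\int_0^\infty\|y'\|^2\le\Phi(y(0)),\qquad \int_0^\infty s\|y'\|^2\,ds\le\int_0^\infty\Phi(y)\le\tfrac12d(y(0))^2. \tag{1}$$

The next lemma allows the flow to run at different speeds. Two choices of speed will give the two directions of our equivalences.

**Lemma 2.2.** *Let $\sigma\in(0,1]$. Suppose that points $x_k\in\operatorname{dom}\Phi$, points $X_k$ and numbers $V_k,h_k\ge0$ satisfy, for all $k\ge n$ and all $v$,*
$$V_{k+1}+\tfrac12\|X_{k+1}-v\|^2\le V_k+\tfrac12\|X_k-v\|^2+h_k\big(\Phi(v)-\sigma\Phi(x_k)\big). \tag{2}$$
*Let $y$ be a trajectory, $\theta\in[\sigma,1]$, $s_n=0$ and $s_{k+1}=s_k+\theta h_k$. Then*
$$\begin{aligned}\sup_{k\ge n}\tfrac12\|X_k-y(s_k)\|^2\le{}&V_n+\tfrac12\|X_n-y(0)\|^2+(\theta-\sigma)\sum_{k\ge n}h_k\Phi(x_k)\\&+(\theta^{-1}-1)\int_0^\infty\Phi(y)+R,\end{aligned}\tag{3}$$
*where $R=\sum_{k\ge n}\|X_k-x_k\|\int_{s_k}^{s_{k+1}}\|y'\|$.*

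*Proof.* Put $I_k=\int_{s_k}^{s_{k+1}}\Phi(y)$. Lemma 2.1 with $v=x_k$ gives
$$\tfrac d{ds}\tfrac12\|y-X_k\|^2\le\Phi(x_k)-\Phi(y)+\|X_k-x_k\|\|y'\|.$$
Hence
$$\tfrac12\|X_k-y(s_{k+1})\|^2\le\tfrac12\|X_k-y(s_k)\|^2+\theta h_k\Phi(x_k)-I_k+\|X_k-x_k\|\int_{s_k}^{s_{k+1}}\|y'\|.$$
Since $\Phi(y)$ is nonincreasing, $h_k\Phi(y(s_{k+1}))\le I_k/\theta$. Add (2) with $v=y(s_{k+1})$ and sum over $k$. ∎

We call $(x_k)$ a *$\sigma$-descent sequence for $\Phi$* if (2) holds with $V_k=0$, $X_k=x_k$ and $\sum h_k=\infty$. Taking $v\in\Gamma$ shows that such a sequence is Fejér monotone and that $\sum h_k\Phi(x_k)<\infty$.

**Lemma 2.3.**

*(a) If the flow is norm convergent, then every $\sigma$-descent sequence satisfies $d(x_k)\to0$.*

*(b) If $y$ is a trajectory and a $\sigma$-descent sequence starts at $y(T)$, then*
$$\lim_{s\to\infty}d(y(s))\le\lim_k d(x_k)+\Big(\frac2\sigma\int_T^\infty\Phi(y)\Big)^{1/2}.$$

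*Proof.* For (a), use (3) with $\theta=1$ and $y(0)=x_n$, and let $n\to\infty$. For (b), use $\theta=\sigma$ and the trajectory $y(T+\cdot)$. ∎

The following variant of Bruck's theorem on even functions is proved by his argument [15].

**Lemma 2.4.** *If $\Phi(0)=0$ and $\Phi(-\eta x)\le\Phi(x)$ for some $\eta>0$ and all $x$, then the flow is norm convergent.*

*Proof.* By Lemma 2.1, $s\mapsto\|y(s)+\eta y(t)\|$ is nonincreasing on $[0,t]$. Expanding the resulting inequality gives
$$\eta\|y(s)-y(t)\|^2\le(1+\eta)(\|y(s)\|^2-\|y(t)\|^2).$$
Thus $y$ is Cauchy. Its limit lies in $\Gamma$ by lower semicontinuity. ∎

## 3 Algorithm and convergence analysis

We work under the following hypotheses.

- **(H1)** $F_1,F_2$ are standard bifunctions on $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$.
- **(H2)** $\hbar:\mathcal H_1\to\mathcal H_2$ is bounded and linear.
- **(H3)** $\mathcal A$ is maximal monotone and $\mathcal B$ is $\gamma$-cocoercive on $\mathcal H_1$.
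- **(H4)** $S_1,\dots,S_N$ are $\kappa$-strict pseudocontractions on $\mathcal H_1$, where $\kappa\in[0,1)$. That is, each $Id-S_j$ is $\frac{1-\kappa}2$-cocoercive.
- **(H5)** $\Gamma=EP(F_1)\cap\hbar^{-1}EP(F_2)\cap\bigcap_jFix(S_j)\cap zer(\mathcal A+\mathcal B)\ne\emptyset$.

Hypothesis (H4) is stronger than the demicontractivity assumed in [1]. Example 4.3 shows that demicontractivity would not suffice.

> **Algorithm 1** (after [1]). Choose $x_0,x_1\in\mathcal H_1$. For $k\ge1$, compute
> $$\begin{aligned}b_k&=x_k+\Theta_k(x_k-x_{k-1}),\\ \ell_k&=T^{F_1}_{u_k}\big(Id-\delta_k\hbar^*(Id-T^{F_2}_{u_k})\hbar\big)b_k,\\ w_k&=(1-\beta_k)\ell_k+\beta_kS_{j(k)}\ell_k,\\ x_{k+1}&=\lambda_kw_k+(1-\lambda_k)(Id+m_k\mathcal A)^{-1}(Id-m_k\mathcal B)w_k.\end{aligned}$$
> The last three operations may be applied in any prescribed order, depending on $k$.

A **tuning** is a choice of parameters and orders that satisfies the following conditions. Only $\Theta_k$ may depend on the iterates.

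- **(C1)** $0\le\Theta_k\le1$ and $\Theta_k\|x_k-x_{k-1}\|\le\nu_k$ for a fixed summable sequence $(\nu_k)$, as in [1, Remark 3.3].
- **(C2)** $u_k,\delta_k,\beta_k,1-\lambda_k,m_k$ stay in compact subsets of $(0,\infty)$, $(0,2/\|\hbar\|^2)$, $(0,1-\kappa)$, $(0,1]$, $(0,2\gamma)$, respectively.
- **(C3)** For some $N_0$, any $N_0$ consecutive values of $j(k)$ include all of $1,\dots,N$.

Write $x_{k+1}=T_kb_k$. An *exact orbit* is a sequence with $x_{k+1}=T_kx_k$, started at any index.

Fix $p\in\Gamma$ and replace $\mathcal A,\mathcal B$ by $\mathcal A+\mathcal Bp,\ \mathcal B-\mathcal Bp$. This leaves the algorithm unchanged. By monotonicity and cocoercivity, the zeros of $\mathcal A+\mathcal B$ are now the common zeros of $\mathcal A$ and $\mathcal B$. Consider the following operators $M_i$, linear maps $L_i$ and **weights** $\tau_{k,i}$.

| $M_i$ | $L_i$ | index $r$ | weight $\tau_{k,i}$ |
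|---|---|---|---|
| $M_{F_1}$ | $Id$ | $u_k$ | $u_k$ |
| $M_{F_2}$ | $\hbar$ | $u_k$ | $\delta_ku_k$ |
| attached to $Id-S_j$, $1\le j\le N$ | $Id$ | $(1-\kappa)/2$ | $\beta_k$ if $j(k)=j$, otherwise $0$ |
| attached to $\mathcal B$ | $Id$ | $\gamma$ | $(1-\lambda_k)m_k$ |
| $\mathcal A$ | $Id$ | $m_k$ | $(1-\lambda_k)m_k$ |

Operators that are zero on the whole space are deleted from the list. We have $\Gamma=\{x:0\in M_iL_ix\text{ for all }i\}$.

**Definition.** A tuning has **direction** $\omega=(\omega_i)$, where all $\omega_i>0$, if the partial sums of $\sum_k(\tau_{k,i}/\omega_i-\tau_{k,j}/\omega_j)$ are bounded for all $i,j$.

For example, constant parameters and a cyclic $j(k)$ give the direction
$$\big(u,\ \delta u,\ \beta/N,\dots,\beta/N,\ (1-\lambda)m,\ (1-\lambda)m\big).$$
Below, $c$ and $K$ denote positive constants that depend only on the data and the tunings. They may change from line to line.

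**Lemma 3.1.** *Each $T_k$ is nonexpansive and fixes $\Gamma$ pointwise. Along an exact orbit there are $a_{k,i}\in M_iz_{k,i}$ such that $x_{k+1}=x_k-\sum_i\tau_{k,i}L_i^*a_{k,i}$ and, for every $v$,*
$$\|x_{k+1}-v\|^2+2\sum_i\tau_{k,i}\langle a_{k,i},z_{k,i}-L_iv\rangle+c\,\varepsilon_k^2\le\|x_k-v\|^2, \tag{4}$$
*where $\varepsilon_k^2=\sum_i\tau_{k,i}(\|a_{k,i}\|^2+\|z_{k,i}-L_ix_k\|^2)$.*

*Proof.* Apart from the relaxation by $\lambda_k$, an iteration consists of elementary steps
$$x^+=x-\tau L^*a,\qquad a=M^r(Lx).$$
Here $r$ is given in the table, and $\tau$ is the listed weight, except that $\tau=m_k$ in the last two rows. By (C2), $2r-\tau\|L\|^2\ge c$. Thus each step is nonexpansive by cocoercivity, and it fixes $\Gamma$. With $z=Lx-ra$, expansion gives
$$\|x^+-v\|^2+2\tau\langle a,z-Lv\rangle+\tau(2r-\tau\|L\|^2)\|a\|^2\le\|x-v\|^2 .$$
For the relaxed forward–backward pair, add its two inequalities, multiply by $1-\lambda_k$, and use convexity of $\|\cdot-v\|^2$. Adding the inequalities for the other steps gives (4) with $\sum_i\tau_{k,i}\|a_{k,i}\|^2$ in place of $\varepsilon_k^2$.

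The nonzero weights are bounded above and away from zero. Hence every intermediate point is within $K(\sum_i\tau_{k,i}\|a_{k,i}\|^2)^{1/2}$ of $x_k$, and so $\varepsilon_k^2\le K\sum_i\tau_{k,i}\|a_{k,i}\|^2$. ∎

Call a sequence $(q_n)$ *approximate* if for every $i$ there are $a_n\in M_iz_n$ with $a_n\to0$ and $z_n-L_iq_n\to0$. By (4) with $v=p$, every exact orbit has $\sum\varepsilon_k^2<\infty$. By (C3), it is therefore approximate. Put $d_\infty(q)=\lim_kd(T_k\cdots T_1q)$.

**Lemma 3.2.**

*(a) If $d\to0$ along every exact orbit, then Algorithm 1 is norm convergent.*

*(b) If Algorithm 1 is norm convergent, then $d_\infty(q_n)\to0$ for every approximate sequence $(q_n)$.*

*Proof.* By nonexpansiveness, a run of Algorithm 1 stays within $\sum_{k\ge n}\Theta_k\|x_k-x_{k-1}\|$ of the exact orbit started from $x_n$ at index $n$.

(a) These exact orbits converge to points of $\Gamma$, and $\sum_{k\ge n}\nu_k\to0$. Hence the run is Cauchy and its limit lies in $\Gamma$.

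(b) Since $M_i^r(z_n+ra_n)=a_n$ and $M_i^r$ is Lipschitz, $M_i^r(L_iq_n)\to0$ for each $r$. Thus $T_kq_n-q_n\to0$ for each $k$. Let $(x_k^n)$ be the run with $x_0^n=x_1^n=q_n$. Induction gives $x_k^n-q_n\to0$ for each $k$. The run converges to a point of $\Gamma$, so dominated convergence yields
$$d_\infty(q_n)\le\sum_k\min\{\nu_k,\|x_k^n-x_{k-1}^n\|\}\to0 .\qquad∎$$

**Theorem 3.3.** *Assume (H1)–(H5). If two tunings have the same direction, then Algorithm 1 is norm convergent for both or for neither.*

*Proof.* We divide the proof into three steps.

*Step 1. Give each operator its own clock.* For an exact orbit $(x_k)_{k\ge n}$, put $s_{k,i}=\sum_{l=n}^{k-1}\tau_{l,i}/\omega_i$. For $s\in[s_{k,i},s_{k+1,i})$, set $k_i(s)=k$, $a_i(s)=a_{k,i}$ and $z_i(s)=z_{k,i}$. Define
$$X(s)=x_n-\sum_i\omega_i\int_0^sL_i^*a_i,\qquad \zeta_i=z_i-L_iX,\qquad E^2=\sum_i\omega_i\int_0^\infty(\|a_i\|^2+\|\zeta_i\|^2).$$
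We have $|s_{k,i}-s_{k,j}|\le K$ and $s_{k+N_0,i}-s_{k,i}\ge c$. Hence $|k_i(s)-k_j(s)|\le K_0$ for a constant $K_0$ independent of $n$. For $k=k_i(s)$, it follows that
$$\|X(s)-x_k\|=\Big\|\sum_j\omega_j\int_{s_{k,j}}^sL_j^*a_j\Big\|\le K\sum_{l\ge n,\ |l-k|\le K_0}\varepsilon_l .$$
The intervals $[s_{k,i},s_{k+1,i})$ have bounded lengths. Therefore
$$X(s)-x_{k_i(s)}\to0,\qquad E^2\le K\sum_{k\ge n}\varepsilon_k^2\le K\|x_n-p\|^2. \tag{5}$$

*Step 2. Show that*
$$\sum_i\omega_i\int_0^\infty\langle a_i,\zeta_i\rangle\le0. \tag{6}$$
Summing (4) with $v=p$ gives
$$\lim_k\|x_k-p\|^2\le\|x_n-p\|^2-2\sum_i\omega_i\int_0^\infty\langle a_i,z_i-L_ip\rangle .$$
The integrands are nonnegative, and hence integrable. Differentiating $\|X-p\|^2$ gives
$$\lim_s\|X(s)-p\|^2=\|x_n-p\|^2-2\sum_i\omega_i\int_0^\infty\langle a_i,L_iX-L_ip\rangle .$$
By (5), these integrals also converge and the two limits agree. Subtraction proves (6).

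*Step 3. Compare the tunings.* Suppose that the second tuning is norm convergent, and mark its objects by tildes. Let $(x_k)$ be an exact orbit of the first. Construct $X$ from its tail $(x_k)_{k\ge n}$. Construct $\tilde X$ from the exact orbit of the second tuning that starts from $x_n$ at index $1$. Monotonicity gives $\langle a_i-\tilde a_i,z_i-\tilde z_i\rangle\ge0$, so
$$\tfrac d{ds}\tfrac12\|X-\tilde X\|^2=-\sum_i\omega_i\langle a_i-\tilde a_i,L_i(X-\tilde X)\rangle\le\sum_i\omega_i\langle a_i-\tilde a_i,\zeta_i-\tilde\zeta_i\rangle .$$
Integrate, and apply (6) to both curves. Only the mixed terms remain, and the Cauchy–Schwarz inequality yields
$$\limsup_{s\to\infty}\|X(s)-\tilde X(s)\|^2\le2E\tilde E .$$
Thus $\lim_kd(x_k)\le\tilde d_\infty(x_n)+(2E\tilde E)^{1/2}$. As $n\to\infty$, (5) shows that $E\to0$ while $\tilde E$ stays bounded. Also $\tilde d_\infty(x_n)\to0$ by Lemma 3.2(b). Hence $d(x_k)\to0$, and Lemma 3.2(a) applies. ∎

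We next remove the condition on directions under one more hypothesis.

- **(H6)** $F_j(x,y)=\varphi_j(y)-\varphi_j(x)$ with $\varphi_j$ convex and lower semicontinuous, $\mathcal A$ is a convex subdifferential, and $\mathcal B$ and all $Id-S_j$ are gradients of convex functions.

Then $M_i=\partial f_i$, and we normalize $\min f_i=0$. The function
$$\Psi(x)=\sum_i\min_z\big\{f_i(z)+\tfrac12\|z-L_ix\|^2\big\}$$
is convex, continuous and nonnegative. Its zero set is $\Gamma$, and it does not depend on the tuning.

**Theorem 3.4.** *Assume (H1)–(H6). For every tuning, Algorithm 1 is norm convergent if and only if the flow of $\Psi$ is norm convergent.*

*Proof.* *Step 1. Show that every $N_0$-th term of an exact orbit forms a descent sequence.* Given $v$, let $v_i$ attain the $i$-th minimum in $\Psi(v)$. Then
$$\langle a_{k,i},z_{k,i}-L_iv\rangle\ge f_i(z_{k,i})-f_i(v_i)-\|a_{k,i}\|\|v_i-L_iv\| .$$
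By (4) and Young's inequality,
$$\|x_{k+1}-v\|^2+2\sum_i\tau_{k,i}f_i(z_{k,i})+c\,\varepsilon_k^2\le\|x_k-v\|^2+K\Psi(v). \tag{7}$$
Each $i$ has $\tau_{l,i}\ge c$ for some $l\in[k,k+N_0)$. For this $l$, the $i$-th term of $\Psi(x_k)$ is at most
$$f_i(z_{l,i})+\tfrac12\|z_{l,i}-L_ix_k\|^2\le f_i(z_{l,i})+K\sum_{j=k}^{k+N_0-1}\varepsilon_j^2 .$$
Summing (7) over these $N_0$ iterations gives
$$\tfrac12\|x_{k+N_0}-v\|^2\le\tfrac12\|x_k-v\|^2+K\big(\Psi(v)-\sigma\Psi(x_k)\big),$$
with $\sigma\in(0,1]$ independent of the orbit.

*Step 2. Prove the equivalence.* If the flow is norm convergent, apply Lemmas 2.3(a) and 3.2(a). Conversely, suppose that Algorithm 1 is norm convergent, and let $y$ be a trajectory. Since $\Psi(y(n))\to0$, the sequence $(y(n))$ is approximate: take the minimizers $z$ in $\Psi(y(n))$ and $a=L_iy(n)-z$. Lemma 3.2(b) gives $d_\infty(y(n))\to0$, and Lemma 2.3(b) gives $d(y(s))\to0$. ∎

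For the forward–backward step alone, we can dispense with (C1). Let $f$ be proper, convex and lower semicontinuous, and let $g$ be convex with $1/\gamma$-Lipschitz gradient. Assume that $\Gamma=\operatorname{argmin}(f+g)\ne\emptyset$.

> **Algorithm 2.** Choose $m\in(0,\gamma]$ and numbers $t_k\ge1$ with $\Theta_k=(t_k-1)/t_{k+1}\le1$. Given $x_0,x_1$, compute
> $$b_k=x_k+\Theta_k(x_k-x_{k-1}),\qquad x_{k+1}=\operatorname{prox}_{mf}(b_k-m\nabla g(b_k)).$$

We use the condition of Attouch and Cabot [4]:
$$t_{k+1}^2-t_k^2\le\rho\,t_{k+1}\quad\text{for all }k,\text{ with a fixed }\rho\in[0,1). \tag{8}$$
It covers every nonincreasing sequence $(\Theta_k)\subset[0,1)$, with $t_k=1+\sum_{j\ge k}\Theta_k\cdots\Theta_j$ and $\rho=0$. It also covers the accelerated choice $\Theta_k=(k-1)/(k+a)$, $a>2$, of [16], with $t_k=(k+a-1)/a$ and $\rho=2/a$.

**Theorem 3.5.** *Under (8), Algorithm 2 is norm convergent if and only if the flow of $f+g$ is norm convergent.*

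*Proof.* Put $\Phi=m(f+g-\min(f+g))$. Its flow differs from that of $f+g$ only by a change of time scale. Write
$$\sigma=1-\rho,\quad \Delta_k=x_k-x_{k-1},\quad X_k=x_k+(t_k-1)\Delta_k,\quad W_k=\Phi(x_k)+\tfrac12\|\Delta_k\|^2 .$$

*Step 1. Recall the energy estimates of [4, 11, 16].* If $\Phi(x_1)=\infty$, we begin at $k=2$. The proximal gradient inequality [11] states that, for all $u$,
$$\Phi(x_{k+1})+\tfrac12\|x_{k+1}-u\|^2\le\Phi(u)+\tfrac12\|b_k-u\|^2 .$$
Take $u=(1-1/t_{k+1})x_k+v/t_{k+1}$ and multiply by $t_{k+1}^2$. Convexity and (8) give (2) with $V_k=t_k^2\Phi(x_k)$ and $h_k=t_{k+1}$. In particular, $(X_k)$ is bounded and $\sum t_{k+1}\Phi(x_k)<\infty$.

Taking $u=x_k$ gives $W_{k+1}\le\Phi(x_k)+\frac12\Theta_k^2\|\Delta_k\|^2$. Consequently,
$$t_{k+1}^2W_{k+1}+\tfrac12t_k\|\Delta_k\|^2\le t_k^2W_k+t_{k+1}\Phi(x_k), \tag{9}$$
$$t_{k+1}W_{k+1}\le t_{k+1}\Phi(x_k)+\tfrac12t_k\|\Delta_k\|^2 .$$
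Thus $\sum t_k\|\Delta_k\|^2$ and $\sum t_kW_k$ are finite, and $t_k^2W_k$ converges. Condition (8) implies $t_{k+1}\le t_k+1$, so $\sum1/t_k=\infty$. Hence $t_k^2W_k\to0$ and $X_k-x_k\to0$.

*Step 2. Bound the remainder in (3).* We have $\|X_k-x_k\|\le t_k\|\Delta_k\|$ and $s_{k+1}-s_k\le2\theta t_k$. By (8), also $\theta t_k^2\le t_n^2+s_k$. The Cauchy–Schwarz inequality and (1) give
$$R^2\le\Big(2\sum_{k\ge n}t_k\|\Delta_k\|^2\Big)\sum_{k\ge n}\theta t_k^2\int_{s_k}^{s_{k+1}}\|y'\|^2\le\Big(2\sum_{k\ge n}t_k\|\Delta_k\|^2\Big)\Big(t_n^2\Phi(y(0))+\int_0^\infty\Phi(y)\Big). \tag{10}$$

*Step 3. Suppose that the flow is norm convergent.* Given a run, use (3) with $\theta=1$ and $y(0)=x_n$. The first two terms on the right sum to at most $t_n^2W_n$. As $n\to\infty$, the first factor on the right of (10) tends to $0$, and the second stays bounded by (1). So the whole right side of (3) tends to $0$.

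Let $p_n\in\Gamma$ be the limit of this trajectory. Then $\limsup_k\|x_k-p_n\|\to0$ as $n\to\infty$. Thus $(x_k)$ is Cauchy and its limit lies in $\Gamma$.

*Step 4. Suppose that Algorithm 2 is norm convergent.* Let $\bar y$ be a trajectory, and run the algorithm from $x_0=x_1=\bar y(T)$. Use (3) with $n=1$, $\theta=\sigma$ and $y=\bar y(T+\cdot)$. By (2) and (9), the first factor on the right of (10) is bounded uniformly in $T$. The second tends to $0$ as $T\to\infty$, as do the remaining terms on the right of (3). Since $d(X_k)\to0$ for each $T$, we obtain $d(\bar y(s))\to0$. ∎

## 4 Examples and results

The classical FISTA [11] uses $t_1=1$ and $t_{k+1}^2-t_k^2=t_{k+1}$, which is the excluded case $\rho=1$. The first example separates it from all the methods in Theorem 3.5.

**Example 4.1.** *There is a Lipschitz sublinear function $f\ge0$ on $\ell^2$ such that, with $g=0$, Algorithm 2 is norm convergent whenever (8) holds, while FISTA with $m=1$ has a run that does not converge in norm.*

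*Proof.* Put $t_0=0$. Given vectors $(X_k)_{k\ge0}$, define
$$x_0=X_0,\qquad Y_k=\sum_{j=1}^kt_jX_j,\qquad x_k=Y_k/t_k^2\quad(k\ge1).$$
Then $X_k=x_{k-1}+t_k(x_k-x_{k-1})$ and $b_{k-1}-x_k=(X_{k-1}-X_k)/t_k$, where $b_0=x_0$. So $(x_k)$ is a FISTA run provided that
$$(X_{k-1}-X_k)/t_k\in\partial f(x_k)\qquad(k\ge1). \tag{11}$$

*Step 1. Construct the sequence.* Let $k_0=0$ and $k_n=2^n$ for $n\ge1$. Put $\xi_n=t_{k_n}^2$ and $D_n=\xi_{n+1}-\xi_n$. *Block $n$* consists of the indices $k_n<k\le k_{n+1}$. Let $\Lambda_n$ be affine between consecutive knots $\xi_j$, equal to $1$ at $\xi_n$, and equal to $0$ at the other knots. Set
$$\chi_n=\Lambda_n-\mu_n\Lambda_{n+1},\qquad y_n(k)=\sum_{j=1}^kt_j\chi_n(t_j^2),$$
where $\mu_n>0$ is chosen so that $y_n(k)=0$ for $k\ge k_{n+2}$. Since $\chi_n$ changes sign once, from positive to negative, $y_n\ge0$. Moreover, $y_n(k_n)>0$ and $y_{n-1}(k_n)>0$ for $n\ge1$.

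Let $(e_n)_{n\ge0}$ be an orthonormal basis. For numbers $\alpha_n>0$ to be chosen, put $X_k=\sum_n\alpha_n\chi_n(t_k^2)e_n$. Then $Y_k=\sum_n\alpha_ny_n(k)e_n$. On block $n$, only the coordinates $n-1,n,n+1$ of $Y_k$ can be nonzero. Since $t_k=t_k^2-t_{k-1}^2$, the left side of (11) is constant on this block and equals
$$G_n=D_n^{-1}\big(-\alpha_{n-1}\mu_{n-1}e_{n-1}+\alpha_n(1+\mu_n)e_n-\alpha_{n+1}e_{n+1}\big).$$
Terms with negative indices are omitted.

For $n\ge1$, put $p_n=\alpha_{n-1}^2y_{n-1}(k_n)$ and $q_n=\alpha_n^2y_n(k_n)$. Then
$$\langle G_{n-1},Y_{k_n}\rangle=\frac{(1+\mu_{n-1})p_n-q_n}{D_{n-1}},\qquad\langle G_n,Y_{k_n}\rangle=\frac{(1+\mu_n)q_n-\mu_{n-1}p_n}{D_n}.$$
Set $\alpha_0=1$ and choose $\alpha_n$ recursively so that these two numbers have a common value $v_n$. Explicitly,
$$\frac{q_n}{p_n}=\frac{(1+\mu_{n-1})D_n+\mu_{n-1}D_{n-1}}{D_n+(1+\mu_n)D_{n-1}},\qquad v_n=\frac{(1+\mu_n+\mu_n\mu_{n-1})\,p_n}{D_n+(1+\mu_n)D_{n-1}}>0. \tag{12}$$
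All other products $\langle G_j,Y_{k_n}\rangle$ are nonpositive.

*Step 2. Show that $\langle G_n,Y_k\rangle=\max_j\langle G_j,Y_k\rangle>0$ on block $n$.* Regard $y_j$ as a piecewise affine function of $t_k^2$, with slopes $\chi_j(t_k^2)$. On $[\xi_n,\xi_{n+1}]$, the function $y_n$ is concave and $y_{n\pm1}$ are convex. By the signs of their coefficients, $\langle G_n,Y\rangle$ and $\langle G_n-G_{n\pm1},Y\rangle$ are concave there.

By Step 1 and $Y_0=0$, these functions are nonnegative at both endpoints, and hence throughout. The first equals $v_{n+1}>0$ at the right endpoint, so it is positive on the block. Finally, $\langle G_j,Y_k\rangle\le0$ when $|j-n|\ge2$.

*Step 3. Determine the asymptotics.* Write $\approx$ when the ratio of two quantities is $1+O(n2^{-n})$. From $\frac12\le t_{k+1}-t_k\le\frac12+\frac1{8t_k}$ we get $t_k=k/2+O(\log k)$. Hence $\xi_n\approx4^{n-1}$ and $D_n\approx4D_{n-1}$.

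The sums defining $\mu_n$ and $y_n$ are Riemann sums of hat functions with mesh $O(2^n)$. They therefore differ from the corresponding integrals by $O(2^n)$, which gives
$$\mu_n\approx\tfrac14,\qquad y_n(k_n)\approx\tfrac12D_{n-1},\qquad y_{n-1}(k_n)\approx\tfrac12\mu_{n-1}D_n\approx\tfrac12D_{n-1}.$$
Now (12) yields $\alpha_n\approx\alpha_{n-1}$. Thus $\alpha_n\to\alpha\in(0,\infty)$ and $v_n\to\alpha^2/8$. Also
$$x_{k_n}-\tfrac38\alpha(e_{n-1}+e_n)\to0,$$
so $(x_k)$ does not converge in norm.

*Step 4. Define $f$.* We have $\|G_n\|=O(4^{-n})$, and $\|Y_k\|=O(4^n)$ on block $n$. On that block, $\langle G_j,Y_k\rangle=0$ when $|j-n|>2$. Hence all the products $\langle G_j,Y_k\rangle$ are uniformly bounded. By concavity and Step 3, the maxima in Step 2 are bounded away from zero. For sufficiently small $\eta\in(0,1)$, the Lipschitz sublinear function
$$f(x)=\sup_j\max\{\langle G_j,x\rangle,-\eta\langle G_j,x\rangle\}$$
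therefore satisfies $f(x_k)=\langle G_n,x_k\rangle$ on block $n$. This proves (11).

Finally, $f\ge0$ and $f(-\eta x)\le f(x)$. By Lemma 2.4 and Theorem 3.5, Algorithm 2 is norm convergent under (8). ∎

The other two examples use a common sequence. Let $(e_n)_{n\ge1}$ be an orthonormal basis of $\ell^2$, and let $c_n=\pi2^{-n-1}$. Let $(q_k)$ move along the successive quarter circles from $e_n$ to $e_{n+1}$, taking $2^n$ steps of angle $c_n$ in *stage $n$*. Then $q_k\rightharpoonup0$, and the squares of the step angles are summable.

**Example 4.2.** *The condition on directions cannot be omitted from Theorem 3.3, even for linear data.*

*Proof.* Define $R_ne_n=e_{n+1}$, $R_ne_{n+1}=-e_n$, and $R_ne_j=0$ otherwise. Let $U_{\rm o}$ and $U_{\rm e}$ be the sums of $c_nR_n$ over odd and even $n$. Put
$$K_1=U_{\rm e}-2U_{\rm o},\qquad K_2=3(U_{\rm o}-U_{\rm e}),\qquad F_j(x,y)=\langle K_jx,y-x\rangle .$$
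Take $C=Q=\ell^2$, $\hbar=Id$, $u_k=1$, $\Theta_k=0$, $S_j=Id$ and $\mathcal A=\mathcal B=0$. Then $\Gamma=\{0\}$. For constant $\delta$, the iteration is linear and averaged, and hence norm convergent [6].

Now take $\delta_k=1/3$ in odd stages and $\delta_k=2/3$ in even stages. In stage $n$, we have $(K_1+\delta_kK_2)q_k=-c_nR_nq_k$. Expanding the resolvents gives
$$\|T_kq_k-q_k-c_nR_nq_k\|\le\|K_1^2q_k\|+\|K_1K_2q_k\|+\|K_2^2q_k\|=O(4^{-n}).$$
Hence $\sum\|T_kq_k-q_{k+1}\|<\infty$. The exact orbit through a sufficiently late $q_k$ therefore keeps norm at least $1/2$. Each $T_k$ is invertible, so this orbit extends back to index $1$. ∎

**Example 4.3.** *Theorem 3.3 fails for one demicontractive operator $S$, even when $Id-S$ is demiclosed at zero.*

*Proof.* Let $p_1=q_1$ and $p_{k+1}=\langle p_k,q_{k+1}\rangle q_{k+1}$. Then $\inf\|p_k\|>0$ and $p_k\rightharpoonup0$. Put $Sp_k=2p_{k+1}-p_k$, and $S=0$ elsewhere. We have $\|Sx\|\le\|x\|$ and $Fix(S)=\{0\}$. Any sequence with $x_j-Sx_j\to0$ is weakly null, which proves demiclosedness.

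Make the other operations trivial and take $\Theta_k=0$. With $\beta=1/2$, the sequence $(p_k)$ is an orbit. With $\beta=1/4$, an orbit contracts radially unless it meets some $p_k$. In that case it moves to $(p_k+p_{k+1})/2$, whose ray contains no $p_j$, and contracts radially from then on. Thus every orbit tends to $0$. ∎

## 5 Applications

### 5.1 Split and convex feasibility problems

With $F_1=F_2=0$ and the other operations trivial, Algorithm 1 is the inertial CQ algorithm. By Theorem 3.4, for every tuning it is norm convergent exactly when the flow of $\frac12\operatorname{dist}(x,C)^2+\frac12\operatorname{dist}(\hbar x,Q)^2$ is. For several sets, we can also compare different projection methods.

**Corollary 5.1.** *Let $C_1,\dots,C_N$ be closed convex sets with nonempty intersection. If one of the following methods is norm convergent, then all are:*

1. *relaxed projections in any fixed order satisfying (C3), with relaxation parameters in a compact subset of $(0,2)$;*
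2. *averaged projections, $x_{k+1}=\frac1N\sum_jP_{C_j}x_k$;*
3. *projection onto a remotest set, with any rule for ties.*

*Proof.* Write $d_j=\operatorname{dist}(\cdot,C_j)$ and $\Psi=\frac12\sum d_j^2$. Theorem 3.4 with $S_j=2P_{C_j}-Id$ and $\kappa=0$ shows that each method in item 1 is equivalent to the flow of $\Psi$. The projection inequality gives
$$\tfrac12\|P_{C_j}x-v\|^2-\tfrac12\|x-v\|^2\le-\tfrac12d_j(x)^2+d_j(x)d_j(v)\le d_j(v)^2-\tfrac14d_j(x)^2 .$$
Thus methods 2 and 3 generate descent sequences for $\Psi$ with $h_k=2$ and $\sigma=1/(4N)$. Apply Lemma 2.3. ∎

### 5.2 Monotone variational inequality problems

**Corollary 5.2.** *Under (H1)–(H5), norm convergence is independent of the tuning in each of the following cases, the other operations being trivial:*

1. *the relaxed forward–backward step, which includes the projection method for a cocoercive variational inequality and the proximal point algorithm;*
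2. *the Krasnosel'skiĭ–Mann step for one strict pseudocontraction;*
3. *the split equilibrium step with $\delta_k=\delta$ held fixed.*

*Proof.* All tunings have the direction $(1,1)$, $(1)$ and $(1,\delta)$, respectively. Apply Theorem 3.3. ∎

### 5.3 Convex minimization problems

**Corollary 5.3.** *There is a single problem on $\ell^2$, with $\gamma=1$, for which Algorithm 2 fails to be norm convergent for every $m\in(0,1]$ and every inertial sequence satisfying (8).*

*Proof.* Hundal [20] constructed a closed convex cone and a closed hyperplane that intersect and for which alternating projections are not norm convergent. Let $f$ be the indicator function of the cone, and let $g$ be half the squared distance to the hyperplane. Alternating projections are the case $m=1$, $t_k=1$ of Algorithm 2. Theorem 3.5 transfers the failure to the flow, and from the flow to every other admissible choice. ∎

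## 6 Conclusions

Under (H1)–(H5) and (C1)–(C3), no retuning that preserves the direction can change whether Algorithm 1 converges in norm from all starting points. For data arising from convex functions, no retuning can do so at all. For the forward–backward step in convex minimization, the same holds for all inertia satisfying (8), and Example 4.1 shows that the bound $\rho<1$ is sharp. In that example, critical inertia destroys norm convergence. We do not know whether it can also create it.
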